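# The Range of Consistency of MDL for High-Dimensional Regression: Non-Gaussian Errors, Linear Sparsity, and Rate–Distortion Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum description length (MDL) criterion of Wei, Wong and Lee is known to be selection consistent when the errors are Gaussian and the competing models have bounded size. This paper studies the same criterion with general errors and with model sizes up to order $n$, and asks when it is consistent on every identifiable design with $p=n^{\gamma+o(1)}$ predictors, $\gamma>1$. For Gaussian errors, the sharp limits are $n/(2\gamma+1)$ for the size of the true model and $3n/(2\gamma+1)$ for the size of its competitors. For general errors and sparsity $o(n)$ there are three regimes, in which the number of superfluous predictors that can safely be searched is zero, of order $n/\log n$, or of order $n$. The boundaries are given by the sub-Gaussian constant and the rate–distortion function of the errors. Finite variance is shown to suffice on Gaussian random designs and, for bounded model sizes, on designs with small leverages. An extension to $\log p=o(n)$ is also given.

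**Keywords:** heavy-tailed errors, overfitting, rate–distortion function, selection consistency, variable selection

## 1. Introduction

The minimum description length (MDL) principle [1] chooses the model that compresses the data best. Wei, Wong and Lee [2] used it to derive a tuning-free criterion for high-dimensional regression, and proved that criterion consistent. This paper determines how far their consistency theorem extends.

The data follow the linear model
$$
\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}
$$
where $\boldsymbol X$ is an $n\times p$ matrix, deterministic unless stated otherwise. The errors are i.i.d. with mean zero and unknown variance $\sigma^2$, and the law $F$ of $\varepsilon_1/\sigma$ does not depend on $n$. The goal is to recover the support $S_0$ of $\boldsymbol\beta$, of size $s$, by comparing all models of size at most $K$.

The theorem of [2], like the earlier one for EBIC in [3], assumes Gaussian errors, $p=O(n^\gamma)$, and fixed $s$ and $K$. Luo and Chen [4] extended the EBIC result to $s\log p=o(n)$ and $K=O(s)$. Sufficient conditions for related criteria under non-Gaussian errors appear in [5, 6]. Most recently, Zhang, Liu and Yang [7] proved consistency of a code-length criterion under sub-Weibull errors and correlated designs. Their criterion involves $\sigma^2$, and its penalty must be large enough for the tail of the errors.

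Here the criterion of [2] is left unchanged. We give sufficient conditions on $(F,s,K)$ that allow $s$ and $K$ to be proportional to $n$, and we prove converses. Apart from cases of equality, the two agree when the errors are Gaussian, and also when $s=o(n)$ and $F$ is any law with a density. We are not aware of earlier exact thresholds of this kind for MDL or EBIC.

Section 2 gives the background and Section 3 the main results. Sections 4 and 5 treat heavy tails and ultra-high dimensions. The theorems are proved in the appendix.

## 2. A Brief Description of the Criterion and the Error Law

For $S\subset\{1,\dots,p\}$, let $\boldsymbol P_S$ be the orthogonal projection onto the column space of $\boldsymbol X_S$, and let $\mathrm{RSS}_S=\|\boldsymbol y-\boldsymbol P_S\boldsymbol y\|^2$. The criterion of [2] is
$$
\mathrm{MDL}(S)=\frac n2\log\Big(\frac{\mathrm{RSS}_S}{n}\Big)+\lambda|S|,\qquad \lambda=\log p+\frac12\log n. \tag{2}
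$$
We call it *consistent* if
$$
P\Big(\min_{S\ne S_0,\ |S|\le K}\mathrm{MDL}(S)>\mathrm{MDL}(S_0)\Big)\to1. \tag{3}
$$

Two features of $F$ will matter. Let $Z\sim F$ and $\Lambda(v)=\log Ee^{vZ}$. The first is the sub-Gaussian constant
$$
\kappa=\sup_{v\neq0}2\Lambda(v)/v^2\in[1,\infty].
$$
The second is the rate–distortion function [10],
$$
R(D)=\inf\{I(Z;U):E(Z-U)^2\le D\},
$$
where $I$ denotes mutual information. It is the number of nats per observation needed to describe the errors with mean squared error $D$. For Gaussian errors $R(e^{-2x})=x$. We compare $F$ with this benchmark through
$$
\rho(t)=\inf_{0<x\le t,\ x<\infty}\frac{R(e^{-2x})}{x},\qquad 0<t\le\infty .
$$
The Gaussian law has $\kappa=\rho(t)=1$. Every other law is strictly easier to compress, so it has $\rho(t)<1$.

Viewing a design matrix as a lossy source code is an established idea [11, 12, 13]. We use it to locate the point at which (2) begins to overfit.

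## 3. Theoretical Properties

Until Section 5, assume $s\le K\le n$ and
$$
\frac{\log p}{\log n}\to\gamma<\infty,\qquad \frac sn\to\alpha,\qquad \frac Kn\to\omega,\qquad \frac{\lambda(K-s)}n\to t\in[0,\infty].
$$
When $p$ grows at most polynomially, these limits always exist along subsequences. Put
$$
b=\frac{\max(\gamma-1,0)}{\gamma+1/2}.
$$

### 3.1. Consistency

Write $\boldsymbol\mu=\boldsymbol X\boldsymbol\beta$. For a model $S$, let $m=|S_0\setminus S|$ and $j=|S\setminus S_0|$, and define
$$
\delta(S)=\|\boldsymbol\mu-\boldsymbol P_S\boldsymbol\mu\|^2,\qquad \Delta(S)=\frac n2\log\Big(1+\frac{\delta(S)}{n\sigma^2}\Big).
$$

**Condition 1** (Identifiability with constant $C$). For all large $n$, we have $\Delta(S)\ge Cm\log n$ whenever $|S|\le K$, $m\ge1$ and $j\le Cm$.

When $s\log n=o(n)$, this asks for $\delta(S)/\sigma^2$ to be of order $\log n$ per omitted predictor, as in the separation conditions of [8, 9]. It concerns only models of size $O(s)$, however large $K$ is. It also implies that $\boldsymbol X_{S_0}$ has rank $s$.

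**Theorem 1.** *Consider model (1), and suppose that*

* *(A) $\kappa<\infty$ and $\kappa\gamma<(1-\alpha)(\gamma+1/2)$;*
* *(B) if $t>0$, then $\rho(t)>\alpha+b$;*
* *(C) if $t=\infty$, then $F$ has a density and $\omega<1-b$.*

*Then there is a constant $C=C(F,\gamma,\alpha,\omega,t)$ such that (3) holds for every sequence of designs and coefficients satisfying Condition 1.*

The theorem of [2] is the case of Gaussian errors with fixed $s$ and $K$. There $\kappa=1$ and $\alpha=t=0$, so (A)–(C) hold. Its assumption $\delta(S)/\log n\to\infty$, which must be read for $S\not\supset S_0$, gives Condition 1 for every $C$.

Condition (B) has a coding interpretation. When $\gamma>1$ and $j$ is of order $n/\log n$, a choice of $j$ columns carries about $(\gamma-1)j\log n$ nats. This is the fraction $b$ of what (2) charges for it. The criterion then credits the reduction in RSS at the Gaussian price, whereas the true price can be the fraction $\rho(t)$ of that. For $\alpha=0$, fitting noise becomes profitable once $\rho(t)<b$.

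### 3.2. Sharpness

**Theorem 2.** *Let $\gamma>1$, $\alpha<1$ and $K>s$. Suppose that one of the following holds:*

* *(a) $\kappa\gamma>(1-\alpha)(\gamma+1/2)$, where $\kappa=\infty$ is allowed;*
* *(b) $t>0$ and $(1-\alpha)\rho(t)<b$;*
* *(c) $P(Z=0)=0$ and $\omega>\max(\alpha,1-b)$.*

*Then there are designs and coefficients that satisfy Condition 1 for every $C$ and have the following property. With probability tending to one, some $S\supsetneq S_0$ with $|S|\le K$ has $\mathrm{MDL}(S)<\mathrm{MDL}(S_0)$.*

For Gaussian errors, (A) reads $\alpha<1/(2\gamma+1)$ and implies (B). The two theorems therefore give the following.

**Corollary 1.** *Let the errors be Gaussian, $\gamma>1$, $\alpha<1$ and $K>s$. If*
$$
\alpha<\frac1{2\gamma+1}\qquad\text{and}\qquad\omega<\frac3{2\gamma+1},
$$
*then MDL is consistent whenever Condition 1 holds with a large enough $C$. If either inequality is strictly reversed, consistency fails on some design, however strong the signal.*

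For general errors with $s=o(n)$ and $\gamma>1$, the theorems give three regimes.

| Error law | Threshold for consistency on every design |
|---|---|
| $\kappa>1+\frac1{2\gamma}$ | Failure already at $K=s+1$ |
| $\kappa<1+\frac1{2\gamma}$ and $\rho(\infty)<b$ | For $K-s\sim tn/\lambda$: consistency if $\rho(t)>b$, failure if $\rho(t)<b$ |
| $\kappa<1+\frac1{2\gamma}$, $\rho(\infty)>b$, and $F$ has a density | $K\sim 3n/(2\gamma+1)$ |

The threshold in the second row is of exact order $n/\log n$. Indeed, the variational formula for relative entropy gives $I(Z;U)\ge E\{E(Z\mid U)^2\}/(2\kappa)$, and hence
$$
R(D)\ge(1-D)/(2\kappa). \tag{4}
$$
It follows that $\rho(t)\ge(1-t)/\kappa>b$ for small $t$.

### 3.3. Examples

Take $s=o(n)$ and $\gamma>1$.

*Uniform errors.* Here $\kappa=1$. Shannon's lower bound [10] gives $R(e^{-2x})\ge x-\frac12\log(\pi e/6)$. Using it for $x\ge1/2$ and (4) for $x\le1/2$ shows that $\rho(\infty)\ge1-e^{-1}>5/8$. So for $\gamma\le3.5$ the threshold is $3n/(2\gamma+1)$, as for Gaussian errors.

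*Errors equal to $\pm\sigma$.* Again $\kappa=1$, but $R(D)\le\log2$ and so $\rho(\infty)=0$. The threshold is of order $n/\log n$ for every $\gamma>1$. Light tails alone therefore do not permit a search of linear size.

*Any non-Gaussian law.* Since $\rho(\infty)<1$ and $b\to1$ as $\gamma\to\infty$, case (b) of Theorem 2 applies for large $\gamma$ with a finite $t$. Thus the Gaussian is the only law that permits a search of linear size for every $\gamma$.

## 4. Heavy-Tailed Errors

Under a finite-moment assumption, the sufficient conditions of [5] require a penalty that grows as a power of $p$. Under sub-Weibull tails, [7] raises the code length to a power. For the square-root lasso, on the other hand, a Gaussian penalty level is known to work under moment and design conditions [14].

By Theorem 2(a), each of the non-Gaussian error laws simulated in [2] (Laplace, $t_3$ and a normal mixture) makes (2) fail on some design. The next result identifies two classes of designs on which this cannot happen.

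**Theorem 3.** *In each of the following cases, (3) holds under Condition 1 with a large enough $C$.*

*(i) The rows of $\boldsymbol X$ are i.i.d. $N(\boldsymbol 0,\boldsymbol\Sigma_n)$ with arbitrary $\boldsymbol\Sigma_n$, independently of $\boldsymbol\varepsilon$. Moreover $\alpha<1/(2\gamma+1)$ and $\omega<1-b$. Here Condition 1 need only hold with probability tending to one.*

*(ii) $K$ is bounded, and the maximal leverage $h_n=\max_{|S|\le2K}\max_i(\boldsymbol P_S)_{ii}$ is $O(1/n)$. If $E|Z|^q<\infty$ for some $q>2$, then $h_n=O(n^{-2/q}\log n)$ is enough.*

Part (i) and the first statement of (ii) need only finite variance. The bound $h_n=O(1/n)$ holds if the entries of $\boldsymbol X$ are bounded and the eigenvalues of $\boldsymbol X_S^T\boldsymbol X_S/n$, for $|S|\le2K$, are bounded away from zero.

## 5. Ultra-High-Dimensional Regression

For Gaussian errors the polynomial bound on $p$ can be removed. As in [15], the argument uses the exact law of a ratio of residual sums of squares.

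**Theorem 4.** *Let the errors be Gaussian, $p\ge n$ and $\nu=n/\lambda\to\infty$. Suppose that for some fixed $\eta\in(0,1)$,*
$$
s\le\tfrac12(1-\eta)\,\nu\log\nu,\qquad s\le K\le\tfrac32(1-\eta)\,\nu\log\nu .
$$
*Suppose also that $\Delta(S)>12\lambda(m+j)$ whenever $|S|\le K$, $m\ge1$ and $j\le8\lambda m/(\eta\log\nu)$. Then (3) holds.*

For $p\ge n$ these assumptions are implied by those of [4]. For polynomial $p$, the two size limits reduce to those of Corollary 1.

## 6. Concluding Remarks

The criterion (2) remains consistent well beyond Gaussian errors and bounded model sizes, and its limits are governed by how well the errors can be compressed. The consistency results also apply to any data-driven list of candidates of size at most $K$, such as a truncated lasso path, provided the list contains $S_0$.

Several cases remain open:

* the cases of equality in (A)–(C);
* laws without a density when $t=\infty$ and $\rho(\infty)>b$;
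* the gap between $\rho(t)-\alpha$ in (B) and $(1-\alpha)\rho(t)$ in (b), which arises only for non-Gaussian errors with $\alpha>0$;
* sharpness of Theorem 4 for superpolynomial $p$.

## Appendix A. Technical Details

Differences of (2) are scale invariant, so take $\sigma=1$. "With high probability" means with probability tending to one. Write $\boldsymbol P_0=\boldsymbol P_{S_0}$ and $\mathrm{RSS}_0=\mathrm{RSS}_{S_0}$. As in [2], we use $\mathrm{MDL}(S)-\mathrm{MDL}(S_0)=T_1+T_2$, where
$$
T_1=\frac n2\log\frac{\mathrm{RSS}_S}{\mathrm{RSS}_0},\qquad T_2=(j-m)\lambda .
$$

The projection $\boldsymbol Q_S=\boldsymbol P_{S\cup S_0}-\boldsymbol P_{S\cap S_0}$ has rank at most $d=m+j$, and at most $p^d$ models have a given value of $d$. The letter $J$ denotes a set of $j$ indices outside $S_0$. The vector $\boldsymbol G\sim N(\boldsymbol 0,\boldsymbol I_n)$ is independent of everything else.

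If $\kappa<\infty$, then $EZ^4<\infty$, and $\|\boldsymbol P\boldsymbol\varepsilon\|^2$ has variance $O(n)$ for any fixed projection $\boldsymbol P$. Hence
$$
\|\boldsymbol\varepsilon\|^2=n+O_p(\sqrt n),\qquad\|\boldsymbol P_0\boldsymbol\varepsilon\|^2=s+O_p(\sqrt n). \tag{5}
$$

### A.1. Lemmas

The first three lemmas bound how much noise can be fitted by a small, an intermediate and a large number of columns.

**Lemma 1.** *Let $\kappa<\infty$ and $\gamma'>\gamma$. With high probability, $\|\boldsymbol Q_S\boldsymbol\varepsilon\|^2\le2\kappa\gamma'd\log n$ for all $S$.*

*Proof.* For $0<u<1$, Gaussian linearization as in [16] gives
$$
Ee^{u\|\boldsymbol Q_S\boldsymbol\varepsilon\|^2/(2\kappa)}=Ee^{\sqrt{u/\kappa}\,\boldsymbol G^T\boldsymbol Q_S\boldsymbol\varepsilon}\le Ee^{u\|\boldsymbol Q_S\boldsymbol G\|^2/2}\le(1-u)^{-d/2}. \tag{6}
$$
Choose $u$ with $u\gamma'>\gamma$. The failure probability is then at most $\sum_{d\ge1}\{p(1-u)^{-1/2}n^{-u\gamma'}\}^d\to0$. ∎

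**Lemma 2.** *Let $\kappa<\infty$ and fix $D\in(0,1)$. Let $\mathcal V_n$ be a finite family of subspaces, each containing the columns of $\boldsymbol X_{S_0}$, with maximal dimension $s+o(n)$. Suppose that*
$$
\limsup_n\frac1n\log|\mathcal V_n|<R(D)-\frac\alpha2\log\frac1D .
$$
*Then with high probability $\|(\boldsymbol I-\boldsymbol P_V)\boldsymbol\varepsilon\|^2>D\,\mathrm{RSS}_0$ for all $V\in\mathcal V_n$.*

*Proof.* We use the change-of-measure method for strong converses; see [17]. Let $\mathcal E$ be the event that the conclusion fails and that both error terms in (5) are at most $n^{2/3}$ in absolute value. Suppose that $P(\mathcal E)$ stays bounded away from zero along a subsequence.

Let $\boldsymbol W$ have the law of $\boldsymbol\varepsilon$ given $\mathcal E$. Writing KL for relative entropy and $\mathcal L$ for law, we have
$$
\mathrm{KL}(\mathcal L(\boldsymbol W)\,\|\,F^n)=-\log P(\mathcal E)=O(1).
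$$
Let $V=V(\boldsymbol W)$ be the first subspace, in a fixed ordering, that violates the conclusion. Set
$$
\boldsymbol U=(1-D)\boldsymbol P_0\boldsymbol W+\sqrt{D(1-D)}\,\boldsymbol P_0\boldsymbol G+(\boldsymbol P_V-\boldsymbol P_0)(\boldsymbol W+\boldsymbol G).
$$
Then
$$
E\|\boldsymbol W-\boldsymbol U\|^2\le D^2s+D(1-D)s+D(n-s)+o(n)=Dn+o(n). \tag{7}
$$

Given $V$, the vector $\boldsymbol U$ is the output of two parallel Gaussian channels, of dimensions $s$ and $o(n)$. A $k$-dimensional channel with unit noise and input energy at most $H$ carries at most $\frac k2\log(1+H/k)$ nats. After normalizing the noise, the two energies are at most $(1-D)(s+n^{2/3})/D$ and $2n$. Therefore
$$
I(\boldsymbol W;\boldsymbol U)\le\log|\mathcal V_n|+I(\boldsymbol W;\boldsymbol U\mid V)\le\log|\mathcal V_n|+\frac s2\log\frac1D+o(n). \tag{8}
$$

Let $\pi_n$ be the average over $i$ of the laws of $(W_i,U_i)$, with marginals $\pi_n'$ and $\pi_n''$. Relative entropy is convex, and it is superadditive with respect to a product measure. Thus
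$$
\begin{aligned}
I(\boldsymbol W;\boldsymbol U)+O(1)&=E\,\mathrm{KL}(\mathcal L(\boldsymbol W\mid\boldsymbol U)\,\|\,F^n)\\
&\ge\sum_iE\,\mathrm{KL}(\mathcal L(W_i\mid U_i)\,\|\,F)\ \ge\ n\,\mathrm{KL}(\pi_n\,\|\,F\otimes\pi_n'').
\end{aligned}
$$
In the same way $\mathrm{KL}(\pi_n'\|F)=O(1/n)$, so $\pi_n'\to F$.

Together with (7), this makes $(\pi_n)$ tight. Any weak limit has first marginal $F$ and mean squared error at most $D$. By (8) and lower semicontinuity of relative entropy, its mutual information is less than $R(D)$. This contradicts the definition of $R$. ∎

**Lemma 3.** *Let $F$ have a density and let $0<\theta\le1/2$. There are a constant $C_1$ and events $\mathcal G_n$ with $P(\mathcal G_n)\to1$ such that, for every subspace $V$ and every $x\ge0$,*
$$
P\big(\mathcal G_n,\ \|(\boldsymbol I-\boldsymbol P_V)\boldsymbol\varepsilon\|\le e^{-x}\|\boldsymbol\varepsilon\|\big)\le\exp\big[C_1n-x\{(1-\theta)n-\dim V\}\big].
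$$

*Proof.* Let $f$ be the density, and choose $L$ with $P(f(Z)>L)<\theta/2$. Let $\mathcal G_n$ be the event that $\|\boldsymbol\varepsilon\|^2\le2n$ and that $f(\varepsilon_i)\le L$ for at least $n'=\lceil(1-\theta)n\rceil$ indices. By the law of large numbers, $P(\mathcal G_n)\to1$.

Put $r=\sqrt{2n}\,e^{-x}$. The ball of radius $\sqrt{2n}$ in $V$ has an $r$-net with at most $(3e^x)^{\dim V}$ points. On the event in the lemma, $\boldsymbol\varepsilon$ lies within $2r$ of one of them.

Fix a net point and a set of $n'$ indices. The probability that $\boldsymbol\varepsilon$ is within $2r$ of this point and that $f(\varepsilon_i)\le L$ on these indices is at most $L^{n'}$ times the volume of an $n'$-dimensional ball of radius $2r$. This is at most
$$
\{L(8\pi er^2/n')^{1/2}\}^{n'}\le e^{O(n)-xn'}.
$$
Summing over the net and over the at most $2^n$ index sets proves the claim. ∎

The last lemma is deterministic.

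**Lemma 4.** *Let $0<\theta<1$ and $c>0$. Suppose that $0<\mathrm{RSS}_0\le2n$ and*
$$
\|\boldsymbol Q_S\boldsymbol\varepsilon\|^2\le c\lambda d\qquad\text{for }|S|\le K, \tag{9}
$$
$$
\mathrm{RSS}_{S_0\cup J}\ge e^{-2(1-\theta)\lambda j/n}\,\mathrm{RSS}_0\qquad\text{for }1\le j\le\frac{K-s}{1-\theta}. \tag{10}
$$
*If $S\ne S_0$, $|S|\le K$ and $\mathrm{MDL}(S)\le\mathrm{MDL}(S_0)$, then $m\ge1$, $j\le m/\theta$ and $\Delta(S)\le(2c+4)\lambda d$.*

*Proof.* Suppose first that $m<\theta j$. Then $(1-\theta)j<j-m\le K-s$, so (10) applies to $J=S\setminus S_0$. Since $\mathrm{RSS}_S\ge\mathrm{RSS}_{S_0\cup J}$, we get $T_1+T_2\ge(\theta j-m)\lambda>0$, a contradiction. Hence $m\ge\theta j$, and $m\ge1$ because $S\ne S_0$.

Next,
$$
\mathrm{RSS}_S-\mathrm{RSS}_{S\cup S_0}=\|(\boldsymbol P_{S\cup S_0}-\boldsymbol P_S)(\boldsymbol\mu+\boldsymbol\varepsilon)\|^2\ge\tfrac12\delta(S)-\|\boldsymbol Q_S\boldsymbol\varepsilon\|^2,
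$$
while $\mathrm{RSS}_0-\mathrm{RSS}_{S\cup S_0}\le\|\boldsymbol Q_S\boldsymbol\varepsilon\|^2$. The inequality $T_1+T_2\le0$ gives $\mathrm{RSS}_S-\mathrm{RSS}_0\le2n(e^{2\lambda d/n}-1)$. Combining these three bounds with (9),
$$
\frac{\delta(S)}n\le\frac{4c\lambda d}n+4(e^{2\lambda d/n}-1)\le(2c+4)(e^{2\lambda d/n}-1)\le e^{2(2c+4)\lambda d/n}-1 .
$$
This is the stated bound on $\Delta(S)$. ∎

### A.2. Proof of Theorem 1

Choose $\theta\in(0,1/2]$ so small that, with $b'=b/(1-\theta)$,

* $\kappa\gamma<(1-\theta)(1-\alpha)(\gamma+1/2)$;
* $\alpha+b'<\rho(t)$, if $t>0$;
* $\omega/(1-\theta)+b'<1-\theta$, if $t=\infty$.

The main task is to prove (10). Put $x_j=(1-\theta)\lambda j/n$. Then (10) reads $\mathrm{RSS}_{S_0\cup J}\ge e^{-2x_j}\mathrm{RSS}_0$, and for finite $t$ it is needed only when $x_j\le t+o(1)$.

There are at most $\{e\max(p/k,1)\}^k$ sets of size at most $k$. If $k$ is at least a constant multiple of $n/\log n$, this number is at most $\exp\{(b+o(1))\lambda k\}$. Hence, for fixed $x_*>0$ and uniformly in $x\ge x_*$,
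$$
\log\#\{J:x_j\le x\}\le(b'+o(1))\,nx. \tag{11}
$$

Fix $\gamma'>\gamma$ and $x_*\in(0,1)$, with $x_*<t$ if $t>0$, such that
$$
\kappa\gamma'<(1-x_*)(1-\theta)(1-\alpha)(\gamma+1/2).
$$

**Case 1: $x_j\le x_*$.** By Lemma 1, with high probability $\mathrm{RSS}_0-\mathrm{RSS}_{S_0\cup J}\le2\kappa\gamma'j\log n$ for all $J$. By (5) and the inequality $1-e^{-2x}\ge2x(1-x)$,
$$
(1-e^{-2x_j})\mathrm{RSS}_0\ge2(1-x_*)(1-\theta)(1-\alpha)(\gamma+\tfrac12)\,j\log n\,(1+o_p(1)),
$$
uniformly in this range. So (10) holds here. If $t=0$, no other case occurs.

**Case 2: $t=\infty$ and $x_j\ge x^*$,** where the constant $x^*>x_*$ is chosen next. The model $S_0\cup J$ has size at most $K/(1-\theta)$, and $\mathrm{RSS}_0\le\|\boldsymbol\varepsilon\|^2$. By Lemma 3 and (11), the probability that $\mathcal G_n$ holds and (10) fails for some $J$ of size $j$ is at most
$$
\exp\Big[C_1n-nx_j\Big\{1-\theta-\frac\omega{1-\theta}-b'-o(1)\Big\}\Big].
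$$
The term in braces has a positive limit. For a large enough $x^*$ the bound is at most $e^{-n}$, and its sum over the at most $2n$ values of $j$ tends to zero.

**Case 3: the remaining $j$.** If $0<t<\infty$, put $x^*=t$. Choose $r>1$ with $\alpha+rb'<\rho(t)$, and consider the finitely many points $z=x_*r^i\le x^*$, $i\ge0$. For large $n$, every remaining $x_j$ lies in one of the intervals $[z,rz]$.

For each $z$, apply Lemma 2 with $D=e^{-2z}$ to the column spaces of the models $S_0\cup J$ with $x_j\le rz$. Their dimensions are $s+O(n/\log n)$. The counting hypothesis follows from (11), because
$$
b'rz<\{\rho(t)-\alpha\}z\le R(e^{-2z})-\alpha z.
$$
Thus with high probability $\mathrm{RSS}_{S_0\cup J}>e^{-2z}\mathrm{RSS}_0\ge e^{-2x_j}\mathrm{RSS}_0$ whenever $x_j\in[z,rz]$.

The three cases prove (10). Lemma 1 gives (9) with $c=4\kappa\gamma'$, since $\log n\le2\lambda$. Also, (5) gives $0<\mathrm{RSS}_0\le2n$ with high probability.

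For large $n$ we have $\lambda\le(\gamma+1)\log n$. By Lemma 4, any competitor with $\mathrm{MDL}(S)\le\mathrm{MDL}(S_0)$ then has $m\ge1$, $j\le m/\theta$ and
$$
\Delta(S)\le(2c+4)(1+1/\theta)(\gamma+1)\,m\log n .
$$
Condition 1 excludes this once $C>(2c+4)(1+1/\theta)(\gamma+1)$. ∎

### A.3. Proof of Theorem 2

Let the true columns be the first $s$ coordinate vectors, each with coefficient $e^n$. All other columns will be supported on the last $N=n-s$ coordinates. Then $\delta(S)=me^{2n}$, so Condition 1 holds for every $C$. Also $\mathrm{RSS}_0=N(1+o_p(1))$, and the residuals of supersets of $S_0$ do not depend on the true coefficients.

In each case we construct at most $p-s$ further columns, and repeat one of them to reach a total of $p$.

**Case (a).** Choose $\kappa'$ with $(1-\alpha)(\gamma+1/2)/\gamma<\kappa'<\kappa$, and let $\Lambda^*$ be the convex conjugate of $\Lambda$. There is a $z\ne0$ with $\Lambda^*(z)<z^2/(2\kappa')$. Otherwise convex duality would give $\Lambda(v)\le\kappa'v^2/2$ for all $v$. Changing the sign of the errors if necessary, assume $z>0$.

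Cramér's theorem, which holds for every law on the line [18, Corollary 2.2.19], gives
$$
P(\varepsilon_1+\dots+\varepsilon_k\ge kz)\ge e^{-k\Lambda^*(z)-o(k)}.
$$
Fix an integer $L>\gamma$, and put
$$
M=\lfloor(p-s)^{1/L}\rfloor,\qquad k=\Big\lfloor\frac{2\kappa'\gamma\log n}{Lz^2}\Big\rfloor .
$$
Since $LMk=o(n)$, we can form $L$ groups, each of $M$ blocks of $k$ coordinates, with all blocks disjoint. For each of the $M^L$ ways of choosing one block per group, include the indicator of the union as a column.

By the choice of $z$, we have $Me^{-k\Lambda^*(z)-o(k)}\to\infty$. So with high probability every group contains a block whose errors sum to at least $kz$. Adding the corresponding column to $S_0$ reduces the RSS by at least $Lkz^2=(2\kappa'\gamma+o(1))\log n$. Therefore
$$
T_1+T_2\le\Big\{-\frac{\kappa'\gamma}{1-\alpha}+\gamma+\frac12+o_p(1)\Big\}\log n,
$$
which is negative with high probability.

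**Case (b).** There is a finite $x\le t$ with $(1-\alpha)R(e^{-2x})<bx$. Choose $r>R(e^{-2x})$, $x'<x$ and $g\in(0,\gamma-1)$ such that
$$
a:=(1-\alpha)\,r\,(\gamma+1/2)/g<x'.
$$
The source coding theorem for an i.i.d. source with finite variance [10, Chapter 7] states the following. If $r>R(D)$ and $D'>D$, then for some $k$ there is a set $\mathcal C\subset\mathbb R^k$ of at most $e^{kr}$ codewords with
$$
E\min_{\boldsymbol c\in\mathcal C}\|(\varepsilon_1,\dots,\varepsilon_k)^T-\boldsymbol c\|^2\le kD'.
$$
Apply it with $D=e^{-2x}$ and $D'=e^{-2x'}$.

Put $l=\lfloor g\log n/(kr)\rfloor$. Split the last $N$ coordinates into segments of length $kl$, leaving $O(\log n)$ coordinates over. For each segment, include as columns all concatenations of $l$ codewords, placed on that segment. This uses at most $n^{1+g}\le p-s$ columns.

Form $S$ by adding to $S_0$, for each segment, the column nearest to the errors on that segment. Then $T_2=\lambda j\le(a+o(1))n$. Since $a<t$, we have $|S|\le K$ for large $n$. Giving each added column the coefficient one and applying the law of large numbers yields $\mathrm{RSS}_S\le N(e^{-2x'}+o_p(1))$. Hence $T_1+T_2\le(a-x'+o_p(1))n$, which is negative with high probability.

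**Case (c).** Choose positive integers $k,l$ such that
$$
\omega'=\alpha+(1-\alpha)\frac k{k+l}
$$
lies strictly between $\max(\alpha,1-b)$ and $\omega$. We can then choose $g$ with $(1-\omega')(\gamma+1/2)<g<\gamma-1$. Put $q=\lfloor n^{g/l}\rfloor$.

Split the last $N$ coordinates into blocks of length $k+l$, leaving fewer than $k+l$ over. Call the first $k$ coordinates of each block its pivots. Include the following columns:

* all $N$ coordinate vectors;
* for each block, each $i\le k$ and each $\boldsymbol z\in\mathbb Z^l$ with $\|\boldsymbol z\|_\infty\le q\log^2n+1$, the vector equal to $1$ at the $i$th pivot, to $q^{-i}\boldsymbol z$ on the $l$ non-pivot coordinates of the block, and to zero elsewhere.

The total is $n^{1+g+o(1)}\le p-s$.

Call a block good if all its errors have absolute value in $[1/\log n,\log n]$. Since $P(Z=0)=0$, only $o_p(n)$ coordinates lie outside good blocks. Fit these exactly with coordinate vectors.

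In a good block, select $k$ columns successively. Suppose that before step $i$ the residual $\boldsymbol v$ on the non-pivot coordinates satisfies $\|\boldsymbol v\|_\infty\le q^{1-i}\log n$, as it does for $i=1$. Let $w$ be the error at the $i$th pivot, and let $\boldsymbol z$ be a nearest integer vector to $q^i\boldsymbol v/w$. This $\boldsymbol z$ is in the permitted range. Subtracting $w$ times the corresponding column fits the $i$th pivot exactly and leaves the other pivots unchanged. The new non-pivot residual has entries at most $|w|q^{-i}/2\le q^{-i}\log n$ in absolute value.

Adding all the selected columns to $S_0$ gives a model with $|S|=(\omega'+o_p(1))n$, so $|S|\le K$ with high probability. It has $\mathrm{RSS}_S\le nq^{-2k}\log^2n$. Since $\omega'-\alpha=(1-\omega')k/l$,
$$
T_1+T_2\le\frac kl\Big\{-g+(1-\omega')\Big(\gamma+\frac12\Big)+o_p(1)\Big\}\,n\log n,
$$
which is negative with high probability. ∎

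### A.4. Proof of Theorem 3

**Part (i).** Let $\boldsymbol O$ be a uniformly distributed orthogonal matrix, independent of the data. Replacing $(\boldsymbol X,\boldsymbol\varepsilon)$ by $(\boldsymbol{OX},\boldsymbol{O\varepsilon})$ changes no $\mathrm{RSS}_S$ and no $\delta(S)$. Given $(\boldsymbol O,\boldsymbol\varepsilon)$, the matrix $\boldsymbol{OX}$ has the law of $\boldsymbol X$, so it is independent of $\boldsymbol{O\varepsilon}$. We may therefore take the error vector to be $\zeta\boldsymbol G$, where $\zeta=\|\boldsymbol\varepsilon\|/\|\boldsymbol G\|\to1$ in probability.

The Gaussian law satisfies (A)–(C). By Section A.2, (9) and (10) hold for $\boldsymbol G$ with high probability along every sequence of designs with $\operatorname{rank}\boldsymbol X_{S_0}=s$, and hence uniformly over such designs. Multiplication by $\zeta$ leaves (10) unchanged. With high probability it preserves (9) with $2c$ in place of $c$, and $0<\mathrm{RSS}_0\le2n$. Lemma 4 now gives (3) as before.

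**Part (ii).** Here $\alpha=t=0$ and $\mathrm{RSS}_0=n(1+o_p(1))$. It suffices to prove the conclusion of Lemma 1 with $\kappa$ replaced by $1$, for models with $|S\cup S_0|\le2K$. Case 1 of Section A.2 and Lemma 4 then apply with this replacement. We use a truncation of Fuk–Nagaev type [19].

Let $h$ be the assumed upper bound on $h_n$, namely $C_0/n$ or $C_0n^{-2/q}\log n$. Fix $1\le d\le2K$, a number $z>0$ with $2\gamma d<z^2<2\gamma'd$, and a small $\xi>0$. For each model with this value of $d$, take a $\xi$-net of bounded size for the unit sphere in the range of $\boldsymbol Q_S$. Together the nets contain at most $n^{\gamma d+o(1)}$ unit vectors $\boldsymbol v$. Each has $\|\boldsymbol v\|_\infty^2\le h$, and
$$
\|\boldsymbol Q_S\boldsymbol\varepsilon\|\le(1-\xi)^{-1}\max_{\boldsymbol v}\boldsymbol v^T\boldsymbol\varepsilon .
$$

Put $B=\xi/\sqrt{h\log n}$, $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le B\}$ and $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. Bernstein's inequality gives
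$$
P\{\boldsymbol v^T(\boldsymbol\varepsilon'-E\boldsymbol\varepsilon')>z\sqrt{\log n}\}\le n^{-z^2/(2+4\xi z/3)}.
$$
For small $\xi$, the sum of these bounds over $\boldsymbol v$ tends to zero. It remains to control $\boldsymbol v^T\boldsymbol\varepsilon''$ and its mean, which is at most $\sqrt n\,E|\varepsilon_1''|$ in absolute value.

Suppose $h=C_0/n$. Then
$$
E|\varepsilon_1''|\le B^{-1}E(Z^21\{|Z|>B\})=o\big(\sqrt{\log n/n}\big).
$$
So the mean is $o(\sqrt{\log n})$, and $\max_{\boldsymbol v}|\boldsymbol v^T\boldsymbol\varepsilon''|\le\sqrt h\sum_i|\varepsilon_i''|=o_p(\sqrt{\log n})$.

Suppose instead $h=C_0n^{-2/q}\log n$ with $q>2$. Then $\sqrt n\,E|\varepsilon_1''|\le\sqrt n\,B^{1-q}E|Z|^q\le n^{-c_1}$ for some $c_1>0$ and all large $n$. Since $\max_i|\varepsilon_i|=o_p(n^{1/q})$, there are constants $u_n=o(\sqrt{\log n})$ such that $\sqrt h\max_i|\varepsilon_i|\le u_n$ with high probability. The variables $\min(|v_i\varepsilon_i''|,u_n)$ are independent, lie in $[0,u_n]$, and have total mean at most $n^{-c_1}$. By Chernoff's bound, their sum exceeds $a=\xi\sqrt{\log n}$ with probability at most $(en^{-c_1}/a)^{a/u_n}$. This decays faster than any power of $n$, so it can be summed over $\boldsymbol v$.

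In both cases $\max_{\boldsymbol v}\boldsymbol v^T\boldsymbol\varepsilon\le(z+2\xi)\sqrt{\log n}$ with high probability. Taking $\xi$ so small that $(z+2\xi)^2\le2(1-\xi)^2\gamma'd$ completes the proof. ∎

### A.5. Proof of Theorem 4

We verify the hypotheses of Lemma 4 with $c=4$ and $\theta=\eta\log\nu/(8\lambda)$. By (6) with $\kappa=1$ and $u=1/2$, the probability that (9) fails is at most
$$
\sum_{d\ge1}(\sqrt2\,pe^{-\lambda})^d=\sum_{d\ge1}(2/n)^{d/2}\to0.
$$

Since $p\ge n$, we have $\log\nu\le2\lambda/3$ and so $\theta\le\eta/12$. Every $j$ in (10) therefore satisfies
$$
s+j\le\tfrac32(1-\eta/2)\,\nu\log\nu\le(1-\eta/2)n .
$$
Enlarge the column space of $S_0\cup J$ to dimension $s+j$ if necessary. This shows that $\mathrm{RSS}_{S_0\cup J}/\mathrm{RSS}_0$ is bounded below by a variable $Y\sim\mathrm{Beta}(a,j/2)$, where $a=(n-s-j)/2$.

Put $w=a-1-\nu/2$, which is positive for large $n$. The bounds $\log(z-1)\le(\log\Gamma)'(z)\le\log z$ for $z>1$ give
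$$
EY^{-w}=\frac{\Gamma(a+j/2)}{\Gamma(a)}\cdot\frac{\Gamma(1+\nu/2)}{\Gamma(1+\nu/2+j/2)}\le\Big(\frac n\nu\Big)^{j/2}=\lambda^{j/2}.
$$
By Markov's inequality and $\binom pj\le(ep/j)^j$, the probability that (10) fails for some $J$ of size $j$ is at most $e^{j\phi_j}$, where
$$
\begin{aligned}
\phi_j&=\log\frac{ep}j+\frac12\log\lambda-(1-\theta)\lambda\Big(1-\frac{s+j+2+\nu}n\Big)\\
&\le-\frac12\log\nu-\log j+\frac\eta8\log\nu+\frac{s+j}\nu+O(1).
\end{aligned}
$$
For $j\le\nu$ use the bound on $s$, and for $j>\nu$ use the bound on $s+j$. In both cases $\phi_j\le-\frac{3\eta}8\log\nu+O(1)$. Thus $\sum_je^{j\phi_j}\to0$, and (10) holds with high probability. So does $0<\mathrm{RSS}_0\le2n$.

By Lemma 4, any competitor with $\mathrm{MDL}(S)\le\mathrm{MDL}(S_0)$ would have $m\ge1$, $j\le m/\theta$ and $\Delta(S)\le12\lambda(m+j)$. This contradicts the assumption of the theorem. ∎
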